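# Moreau-Yosida Regularization with an Unknown Tree Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree structured group Lasso penalizes one Euclidean norm for each node of a tree over the features. When the tree is given, its Moreau-Yosida regularization has an analytical solution. We ask what happens when the tree is optimized together with the coefficients, so that the problem is nonconvex and ranges over super-exponentially many trees. For binary trees with equal weights, we determine its complexity for every fixed number of tasks sharing the tree. We show that (1) for one task, an analytical solution still exists: a Huffman-type rule that shrinks as it merges finds the globally optimal tree and coefficients in linear time after one sort; (2) for two tasks, the problem is strongly NP-hard; and (3) for any fixed number of tasks, it has a polynomial-time approximation scheme. For one task, we also show that a single explicit tree determines the effective interval of the regularization parameter.

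## 1 Introduction

The tree structured group Lasso [9, 19] estimates $\mathbf x\in\mathbb R^p$ by solving

$$\min_{\mathbf x}\ l(\mathbf x)+\lambda\phi_T(\mathbf x),\tag{1}$$

where $l$ is a smooth convex loss, $\lambda>0$, and $\phi_T$ adds up the Euclidean norms of $\mathbf x$ over the nodes of a tree $T$. Proximal methods reduce (1) to the case $l(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|^2$, the Moreau-Yosida regularization. Liu and Ye [12] and, independently, Jenatton et al. [8] solved this case by one pass from the leaves to the root, which can be implemented in $O(p)$ time [8]. Yu [18] placed the result in a general theory of decompositions of proximal maps.

These results take the tree as an input, but often no tree is available. Kim and Xing [9] build one by clustering before fitting the model. Shervashidze and Bach [16] learn weights for a given list of groups, and Frecon et al. [3] learn a partition through a continuous relaxation. Ghosh et al. [5] proved NP-hardness and a logarithmic approximation ratio for a related choice of merge tree, with set-union costs and no coefficients to estimate. To our knowledge, minimizing the Moreau-Yosida regularization over the tree has not been studied.

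In this paper, we ask whether the analytical solution survives when the tree is a variable. The answer depends on how many tasks share the tree. (1) For one task it survives, and optimizing over all trees costs only one sort more than handling a single tree. (2) For two tasks the problem is strongly NP-hard. (3) For any fixed number of tasks it can be solved within a factor $1+\varepsilon$ in polynomial time, and by (2) the time cannot also be polynomial in $1/\varepsilon$ unless P = NP.

The closest earlier result is due to Glassey and Karp [6]. They showed that Huffman's tree [7] minimizes every sum of a concave nondecreasing function of the node masses, which gives the best tree for *known* coefficients. Here the coefficients depend on the tree, and the merging operation becomes $a\circ a'=(\sqrt{a^2+a'^2}-\lambda)_+$. This operation is not quasilinear and can return less than both of its arguments, so it falls outside the generalized Huffman frameworks of Parker [15] and Knuth [10].

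## 2 Grouped Tree Structure Regularization over All Trees

We first specify the candidate trees.

**Definition 1.** *Let $b\ge2$ and $p\equiv1\pmod{b-1}$. The class $\mathcal T_b$ consists of the rooted trees whose leaves are the features $1,\dots,p$ and whose internal nodes have $b$ children each. A node is identified with the set $G$ of features below it.*

For $b=2$ there is no restriction on $p$. We give all nodes the same weight and write

$$\phi_T(\mathbf x)=\sum_{G\in T}\|\mathbf x_G\|=\|\mathbf x\|_1+\psi_T(\mathbf x),\qquad \Phi(\mathbf x)=\min_{T\in\mathcal T_b}\phi_T(\mathbf x),$$

where $\|\cdot\|$ is the Euclidean norm and $\psi_T$ is the sum over the internal nodes. For a fixed tree, let

$$\phi^T_\lambda(\mathbf v)=\min_{\mathbf x}\ \tfrac12\|\mathbf x-\mathbf v\|^2+\lambda\phi_T(\mathbf x).$$

We use the following result [12, Theorem 1], which holds for arbitrary node weights $w_G\ge0$. The minimizer is obtained from $\mathbf v$ by visiting the nodes, children before parents, and scaling the block $G$ so that its norm $s$ becomes $(s-\lambda w_G)_+$.

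We call the norm left at $G$ its *residual*. With unit weights,

$$r_{\{i\}}=(|v_i|-\lambda)_+,\qquad r_G=\Big(\big(\textstyle\sum_{H\text{ child of }G}r_H^2\big)^{1/2}-\lambda\Big)_+,\tag{2}$$

and the minimizer is

$$x_i=\operatorname{sign}(v_i)\,r_{\{i\}}\prod_{G\ni i,\ G\text{ internal}}\frac{r_G}{r_G+\lambda}.\tag{3}$$

## 3 Moreau-Yosida Regularization of $\Phi(\cdot)$

The joint problem for one task is

$$\min_{T\in\mathcal T_b}\ \min_{\mathbf x}\ \tfrac12\|\mathbf x-\mathbf v\|^2+\lambda\phi_T(\mathbf x).\tag{4}$$

### 3.1 An Analytical Solution

Algorithm 1 builds the tree during the leaves-to-root pass.

---

**Algorithm 1** Merge and Shrink

**Input:** $\mathbf v\in\mathbb R^p$, $\lambda>0$, $b\ge2$. **Output:** $T\in\mathcal T_b$ and $\mathbf x\in\mathbb R^p$.

1. Make each feature $i$ a root, with residual $(|v_i|-\lambda)_+$.
2. While several roots remain, take $b$ roots with the smallest residuals, breaking ties arbitrarily. Give them a common parent and compute its residual by (2).
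3. Compute $\mathbf x$ by (3), from the root downwards.

---

For example, take $b=2$, $\lambda=2$ and $\mathbf v=(5,6,6,6)$. The leaf residuals are $3,4,4,4$. Each step merges a $3$ with a $4$ and produces a $3$. The output is therefore a chain, with $\mathbf x=(0.648,0.864,1.44,2.4)$ and root residual $3$. Huffman's tree for the squared entries of $\mathbf v$ is balanced, and its root residual is about $2.73$. By Lemma 1 below, choosing that tree first and shrinking afterwards is strictly worse.

**Theorem 1.** *Algorithm 1 returns a global minimizer of (4). Once the $|v_i|$ are sorted, it takes $O(p)$ operations for each $\lambda$.*

The proof needs three lemmas.

**Lemma 1.** *For any tree and any nonnegative node weights, the optimal value of the Moreau-Yosida regularization is $\frac12\|\mathbf v\|^2-\frac12r^2$, where $r$ is the root residual.*

**Proof:** Let $\phi$ be the penalty and $\mathbf x$ the minimizer, so $\|\mathbf x\|=r$. Optimality along the ray through $\mathbf x$ gives $\lambda\phi(\mathbf x)=\langle\mathbf v-\mathbf x,\mathbf x\rangle$. Substituting this into the objective gives the claim. □

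Give a node $G$ the mass $\|\mathbf x_G\|^2$. A *Huffman tree for $\mathbf x$* is obtained by repeatedly joining $b$ roots of least mass. The next lemma is that of Glassey and Karp [6]; we include a proof for general $b$.

**Lemma 2.** *Every Huffman tree for $\mathbf x$ minimizes $\psi_T(\mathbf x)$ over $\mathcal T_b$.*

**Proof:** Let $h_1,h_2,\dots$ be the masses created by the Huffman merges. Consider a $b$-ary forest on the features with $j\ge1$ internal nodes. Their total mass is $\sum_i x_i^2\operatorname{depth}(i)$. Exchanging leaves so that the first $b$ merged features lie under a deepest internal node does not increase this total. Contracting that node and using induction shows that the total is at least $h_1+\dots+h_j$.

Now list the internal nodes of $T$ by increasing mass $t_1\le t_2\le\cdots$, breaking ties by cardinality. The first $j$ nodes form such a forest, so $\sum_{i\le j}(h_i-t_i)\le0$ for every $j$. For $g(t)=\sqrt{t+\eta}$ with $\eta>0$, the numbers $g'(t_i)$ are positive and nonincreasing. Concavity and summation by parts give

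$$\sum_i\big(g(h_i)-g(t_i)\big)\le\sum_i g'(t_i)(h_i-t_i)\le0.$$

Let $\eta\to0$. □

Lemma 2 cannot be run as an algorithm for (4), because $\mathbf x$ is unknown. However, the *order* of its entries is known, and this identifies the first merge. For $\mathbf a\ge\mathbf0$, let $R_T(\mathbf a)$ be the root residual given by (2) when the leaf residuals are $\mathbf a$.

**Lemma 3.** *If $p>1$ and $a_1\le\dots\le a_p$, then some maximizer of $R_T(\mathbf a)$ has the leaves $1,\dots,b$ as siblings.*

**Proof:** By Lemma 1 with leaf weights zero, the maximizers are exactly the trees that occur in joint minimizers of $\frac12\|\mathbf x-\mathbf a\|^2+\lambda\psi_T(\mathbf x)$. Let $(T,\mathbf x)$ be a joint minimizer, and let $\tilde{\mathbf x}$ be the increasing rearrangement of $|\mathbf x|$. The rearrangement inequality gives $\|\tilde{\mathbf x}-\mathbf a\|\le\|\mathbf x-\mathbf a\|$.

Choose a Huffman tree $\tilde T$ for $\tilde{\mathbf x}$ that first joins $1,\dots,b$. The class $\mathcal T_b$ is closed under relabeling, so Lemma 2 gives $\psi_{\tilde T}(\tilde{\mathbf x})\le\psi_T(\mathbf x)$. Hence $(\tilde T,\tilde{\mathbf x})$ is also a joint minimizer. □

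**Proof of Theorem 1:** By Lemma 1, we must maximize $R_T(\mathbf a)$ with $a_i=(|v_i|-\lambda)_+$. By Lemma 3, we may restrict to trees containing the algorithm's first merge. Replace the merged node by a leaf carrying its residual. This is a bijection onto the trees with $p-b+1$ leaves, and it preserves the root residual. Optimality follows by induction on $p$, for all $\mathbf a\ge\mathbf0$.

For the running time, we adapt van Leeuwen's two-queue method [11]. Suppose that a merge has largest input $\beta$ and output $r$. Then

$$\text{every merge with all inputs at least }\beta\text{ has output at least }(\sqrt b\,\beta-\lambda)_+\ge r.\tag{5}$$

Keep the unused leaves in a sorted list and the other roots in a double-ended queue.

If $r<\beta$, the new root is strictly the smallest. We put it at the front, and the next step removes it. If $r\ge\beta$, all roots now have residual at least $\beta$, so by (5) every later output is at least $r$. We put the new root at the back.

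The queue therefore stays sorted, and each merge costs $O(b)$. Step 3 costs $O(p)$. □

Theorem 1 also handles partial knowledge of the tree. Take a pre-defined weighted tree with singleton leaves. Allow any chosen nodes $G$ to be replaced by binary trees over their children, with weight $w_G$ on the new nodes. A residual is nondecreasing in the residuals below it. Hence running Step 2 with $\lambda w_G$ at the chosen nodes, from the bottom up, finds the best refinement.

### 3.2 The Learned Penalty

We next describe the penalty that results from learning a binary tree. Up to an additive $\|\mathbf x\|$, it is a multiple of the nonconvex penalty $\|\mathbf x\|_1-\alpha\|\mathbf x\|$ studied in [13], with $\alpha=1/\sqrt2$.

**Theorem 2.** *For $b=2$,*

$$0\le\Phi(\mathbf x)-\big[(2+\sqrt2)\|\mathbf x\|_1-(1+\sqrt2)\|\mathbf x\|\big]\le\|\mathbf x\|.$$

**Proof:** For an internal node $G$ whose children have norms $\alpha$ and $\beta$, put

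$$\Delta_G=\sqrt{2(\alpha^2+\beta^2)}-\alpha-\beta=\frac{(\alpha-\beta)^2}{\sqrt{2(\alpha^2+\beta^2)}+\alpha+\beta},\tag{6}$$

with $0/0=0$. Then $0\le\Delta_G\le(\sqrt2-1)|\alpha-\beta|$. Summing over the internal nodes gives

$$(\sqrt2-1)\phi_T(\mathbf x)=\sqrt2\|\mathbf x\|_1-\|\mathbf x\|+\sum_G\Delta_G,\tag{7}$$

which proves the lower bound.

For the upper bound we use the sibling property, as Gallager [4] did for codes. In a Huffman tree, the successively merged norms satisfy $\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\dots\le\|\mathbf x\|$. Thus $\sum_j(\beta_j-\alpha_j)\le\|\mathbf x\|$. □

The lower bound is attained by constant vectors when $p$ is a power of two. The upper bound is attained by coordinate vectors when $p\ge2$.

### 3.3 The Effective Interval over All Trees

Let $\mathbf v=-l'(\mathbf0)\ne\mathbf0$. By [12, Theorem 2], zero solves (1) exactly when the root residual of $\mathbf v$ vanishes, and this happens exactly when $\lambda$ is at least a finite threshold $\lambda_{\max}(T)$.

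Define the *sorted chain* $T_{\mathbf v}$ as follows. Order the features by increasing $|v_i|$ and join the first $b$. Then repeatedly join the newest node with the next $b-1$ features.

**Theorem 3.** *We have $\max_{T\in\mathcal T_b}\lambda_{\max}(T)=\lambda_{\max}(T_{\mathbf v})$. Consequently, zero is a global minimizer of $l+\lambda\Phi$ if and only if $\lambda\ge\lambda_{\max}(T_{\mathbf v})$.*

**Proof:** Suppose that $T_{\mathbf v}$ has root residual zero. We show that its merges form a run of Algorithm 1. The first merge is legal. Consider a legal merge of the chain, with largest input $\beta$ and output $r$. All unused leaves have residual at least $\beta$.

If $r>\beta$, then by (5) all later residuals on the chain are at least $r>0$, a contradiction. Hence $r\le\beta$, and the next merge of the chain is legal too.

By Theorem 1 and Lemma 1, every tree then has root residual zero. This proves the first claim. The second follows because zero minimizes $l+\lambda\Phi$ exactly when it solves (1) for every $T$. □

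Thus the bisection of [12], run on one tree, gives the effective interval for the joint problem.

## 4 Several Tasks Sharing a Tree

With one task, the optimal tree groups features by magnitude. With several tasks, it must also group features that are large in the same tasks. In this section $b=2$. For $V=[\mathbf v^1,\dots,\mathbf v^k]\in\mathbb R^{p\times k}$, we consider

$$F^*=\min_{T\in\mathcal T_2}F_T(V),\qquad F_T(V)=\sum_{t=1}^k\phi_\lambda^T(\mathbf v^t).\tag{8}$$

We write $\Omega_T(X)=\sum_t\phi_T(\mathbf x^t)$ for the total penalty.

### 4.1 Hardness for Two Tasks

**Theorem 4.** *There is a constant $c_0$ such that finding a tree with $F_T(V)\le(1+p^{-c_0})F^*$ is NP-hard. This holds for $k=2$, $\lambda=1$, and integer data bounded by a polynomial in $p$.*

Two nearly equal tasks turn (8) into a balanced clustering problem in the plane. Planar clustering is known to be hard [14], but here the clusterings at all levels of the tree contribute at once. We construct instances in which one choice is optimal at all lower levels simultaneously, and the upper levels cannot compensate for a different choice.

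**The assignment problem.** An instance of three-dimensional matching consists of disjoint sets $A_1,A_2,A_3$ of equal size and a family of triples in $A_1\times A_2\times A_3$. It asks for a subfamily covering each element exactly once. The problem is NP-complete even when the element–triple incidence graph is planar and each element lies in two or three triples [2].

Draw this graph without crossings along the lines of a grid of polynomial size [17], and double all coordinates. Call the original grid points on the drawing *sites*, and the midpoints of its grid segments *anchors*. Each graph edge becomes a path that alternates between sites and anchors. Give the path value 2 if its element is in $A_1$, and value 1 otherwise. Define demands and supplies as follows:

- An anchor $c$ has demand $\delta_c$ equal to the value of its path.
- An interior site of a path has supply equal to that value.
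- A triple has supply 2, and an element of $A_2\cup A_3$ has supply 1.
- An element of $A_1$ of degree $d$ has supply $2(d-1)$.

Total supply equals total demand. An *assignment* sends each anchor to a site at distance 1, so that the demand received by each site equals its supply.

In an assignment, the interior sites force all anchors of a path to point the same way. Each path thus delivers its value to exactly one end. A triple receives either its $A_1$-path or both of its other paths; call it selected in the first case. The supplies of the elements say precisely that each element lies in one selected triple. Hence assignments correspond to matchings.

Add isolated site–anchor pairs, at distance 1 and with supply and demand 1, until the number $n$ of anchors is a power of two. All points lie in $\mathbb Z^2$, with norms at most an integer $D=n^{O(1)}$. Distinct anchors have squared distance at least 2.

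**The features.** Let $h$ be the least integer with $2^{h/2}\ge1000nD$. Each feature $i$ has a mass $\mu_i$ and a position $\mathbf z_i$. At a site with supply $s$, place $s$ features of mass 1. At an anchor $c$, place one feature of each mass $\delta_c,2\delta_c,4\delta_c,\dots,2^{h-1}$. The total mass is $M=n2^h=n^{O(1)}$.

Write $\mu_G$ for the mass of a node and $\mathbf y_G$ for its center of mass. Call a tree *even* if siblings always have equal mass. In an even tree, for $1\le j\le\log_2M$, the internal nodes of mass $2^j$ partition the features of mass less than $2^j$. We call these nodes *level $j$*, and put

$$Q_j(T)=2^{j/2}\sum_{G\text{ in level }j}\|\mathbf y_G\|^2,\qquad Q(T)=\sum_jQ_j(T).$$

Call an even tree *good* if each node of level 3 consists of the features of mass less than 8 at one anchor $c$, together with $\delta_c$ features from a single site at distance 1 from $c$. A good tree displays an assignment.

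Conversely, an assignment gives each anchor $c$ its own $\delta_c$ site features. Join these if $\delta_c=2$, and then adjoin the features at $c$ in increasing order of mass. The result is an even tree of mass $2^h$, which we call the *tower* of $c$.

**Lemma 4.** *Suppose that an assignment exists. Let $T$ be even, and let $T'$ be an even tree whose subtrees at level $h$ are the towers. Then $Q_j(T')\ge Q_j(T)$ for all $j\le h$. If $T$ is not good, then $Q_3(T')\ge Q_3(T)+8^{-3/2}$.*

**Proof:** Put $\mu=2^j$, and regard each feature of mass $\mu_i<\mu$ as $\mu_i$ unit points. Each node of level $j$ has $\mu$ points, and there are $\mu-\delta_c$ points at anchor $c$.

Let $E_j$ be the sum of squared distances over unordered pairs of points that share a node of level $j$. It is an integer, and

$$E_j=\mu\sum_{\text{points}}\|\mathbf z\|^2-\mu^{3/2}Q_j,$$

where the first term does not depend on the tree.

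Count the ordered pairs consisting of a point at an anchor and a point at a different position in the same node. Each point at $c$ has at least $\delta_c$ such partners. An anchor–site pair is counted once and has squared length at least 1. A pair at two different anchors is counted twice and has squared length at least 2. Therefore

$$E_j\ge\sum_c\delta_c(\mu-\delta_c).$$

The towers attain this bound.

Suppose that equality holds for $j=3$. Then all $8-\delta_c\ge6$ points at $c$ share a node, so no node contains points from two anchors. The remaining $\delta_c$ points of that node are site points, and equality forces them to be at distance 1 from $c$. They must also coincide, since site–site pairs were not counted. Level 3 has exactly $n$ nodes, so $T$ is good. If $T$ is not good, $E_3$ therefore exceeds the bound by at least 1. □

**Lemma 5.** *If an assignment exists and $T$ is even but not good, then some even tree $T'$ satisfies $Q(T')\ge Q(T)+1/50$.*

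**Proof:** Keep the part of $T$ above level $h$ fixed. Then $U=\sum_{j>h}Q_j$ is a convex function of the matrix $Y\in\mathbb R^{n\times2}$ of the centers at level $h$. When all rows have norm at most $D$, its gradient in any one row has norm at most

$$\sum_{j>h}2^{j/2}\cdot2D\cdot2^{h-j}\le5D2^{h/2}.$$

Move each site feature to the anchor that owns it under the assignment. At most $2n$ unit masses move, each by distance 1. So $U$ changes by at most $10nD2^{-h/2}\le1/100$.

After the move, each anchor and each node of level $h$ has mass $2^h$. Hence $Y$ becomes $PZ$, where $Z$ lists the anchors and $P$ is doubly stochastic. By Birkhoff's theorem and convexity, $U(PZ)\le U(\Pi Z)$ for some permutation matrix $\Pi$.

Form $T'$ by replacing the subtrees at level $h$ with the towers, in the order $\Pi$. The same move turns its matrix of centers into $\Pi Z$. Thus passing from $T$ to $T'$ loses at most $2/100$ in $U$. By Lemma 4, the total gain is at least $8^{-3/2}-2/100>1/50$. □

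**Proof of Theorem 4:** Put $\eta=(10^4pM^2D^3)^{-1}$, $\gamma=\eta^2/1000$, and

$$v_i^t=\sqrt{\mu_i(1+\eta z_{i,t})},\qquad t=1,2.$$

Then $\Omega_T(V)=\sum_G\sum_t\sqrt{\mu_G}\sqrt{1+\eta y_{G,t}}$, a sum of fewer than $4p$ terms. Assume that an assignment exists. We claim that every tree $T$ that is not good satisfies

$$\Omega_T(V)\ge\min_{T'}\Omega_{T'}(V)+\gamma.\tag{9}$$

First suppose that $T$ is not even. Two siblings have different integer masses, so (6), applied to the vector $\sqrt{\boldsymbol\mu}$, gives $\Delta_G\ge M^{-3/2}/6$ at their parent. In an even tree all $\Delta_G$ vanish. Moreover, for every tree,

$$|\Omega_T(V)-2\phi_T(\sqrt{\boldsymbol\mu})|\le4p\sqrt M\eta D.$$

By (7), $T$ is worse than any even tree by at least $M^{-3/2}/3-8p\sqrt M\eta D\ge\gamma$.

Now suppose that $T$ is even. Each level partitions a fixed set of features into nodes of a fixed mass. So $\sum_G\sqrt{\mu_G}$ and $\sum_G\sqrt{\mu_G}\,\mathbf y_G$ are the same for all even trees. Since $|\sqrt{1+s}-1-s/2+s^2/8|\le|s|^3$ for $|s|\le1/2$, there is a number $\Omega_0$ such that every even tree satisfies

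$$\big|\Omega_T(V)-\Omega_0+\eta^2Q(T)/8\big|\le4p\sqrt M(\eta D)^3.$$

Lemma 5 gives a gap of at least $\eta^2/400-8p\sqrt M(\eta D)^3\ge\gamma$. This proves (9).

Finally, we pass from $\Omega_T$ to $F_T$. Since $\phi_T$ is $2p$-Lipschitz,

$$0\le\phi_T(\mathbf v)-\phi^T_\lambda(\mathbf v)/\lambda\le2p^2\lambda.$$

Take $\lambda=\gamma/(32p^2)$, and round the entries of $V$ down to multiples of $\lambda$, obtaining $\tilde V$. For every tree,

$$|F_T(\tilde V)/\lambda-\Omega_T(V)|\le8p^2\lambda=\gamma/4.$$

A tree that is not good therefore exceeds the optimum by at least $\lambda\gamma/2$, while the optimum is at most $6\lambda p\sqrt M$. The relative gap is $p^{-O(1)}$. Rescaling by $1/\lambda$ gives polynomially bounded integer data with parameter 1.

A sufficiently accurate tree is thus good whenever a matching exists, and no tree is good otherwise. Goodness can be checked in polynomial time. □

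### 4.2 An Approximation Scheme

**Theorem 5.** *For fixed $k$ and $\varepsilon>0$, a tree with $F_T(V)\le(1+\varepsilon)F^*$ can be found in polynomial time.*

We may assume that $\lambda=1$, $V\ge0$ and $\varepsilon\le1/2$. Put

$$L_0=\lceil1/\varepsilon\rceil,\qquad C=4\sqrt k+L_0,\qquad L=\lceil C/\varepsilon\rceil,\qquad K=2^{L_0+L}.$$

If $p\le K$, we try all trees. Otherwise we reduce (8) to a partition problem, using the shifting idea of Baker [1].

For a nonempty set $S$ of features, let $c(S)$ be the optimal value of (8) on the rows $S$, with the root weight raised to $1+C$. Let $c_*(S)$ be the optimal value with unit weights on $S\cup\{*\}$, where $*$ is an extra zero row required to lie at depth at most $L_0$. For $|S|\le K$, both are computed by enumerating trees and using Lemma 1.

A *plan* is a partition of the features into sets $S_0,\dots,S_q$ of size at most $K$, where $S_0$ may be empty. Its cost is $c_*(S_0)+\sum_{j\ge1}c(S_j)$.

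**Lemma 6.** *Every plan yields a tree whose value is at most the cost of the plan. Some plan costs at most $(1+\varepsilon)^2F^*$.*

**Proof:** For coefficients $X$, write $\nu(G)=\sum_t\|\mathbf x_G^t\|$.

Given a plan, take the optimal tree and coefficients for each part, and put $u_j=\nu(S_j)$ for $j\ge1$. Join these parts by a Huffman tree for $\mathbf u$. A new node containing the parts indexed by $J$ has $\nu\le\sqrt k\|\mathbf u_J\|$. By Theorem 2, the new nodes cost at most $4\sqrt k\|\mathbf u\|_1$ in total.

Put the joined tree in place of $*$. This raises the cost of at most $L_0$ ancestors, each by at most $\|\mathbf u\|_1$. The extra root weights pay for both increases. If $q=0$, simply delete $*$.

For the second claim, let $(T,X)$ be optimal and put $\Omega=\Omega_T(X)$. Since $p>K$, there are nodes at all depths $0,\dots,L_0-1$. One of them has $\nu(G)\le\varepsilon\Omega$. Insert $*$ as its sibling under a new parent. The penalty is now at most $(1+\varepsilon)\Omega$.

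For some $a\in\{L_0+1,\dots,L_0+L\}$, the nodes at depths $a,a+L,a+2L,\dots$ have total $\nu$ at most $(1+\varepsilon)\Omega/L$. Cut the edges above these nodes. Each piece contains at most $K$ features, and the top piece contains $*$.

In each piece, discard branches without features and suppress nodes with one child. Every remaining node is a subset of a distinct node of the uncut tree. With the same coefficients, the resulting plan costs at most

$$\tfrac12\|X-V\|_F^2+(1+C/L)(1+\varepsilon)\Omega\le(1+\varepsilon)^2F^*.\qquad\square$$

**Proof of Theorem 5:** We first round the data. Let $s_i=\max_tv_i^t$ be the *size* of row $i$, and put $N=\lceil k/\varepsilon^2\rceil$. Round each nonzero row up to multiples of $2^{\lfloor\log_2s_i\rfloor}/N$. This gives $\hat V$ with $\mathbf v^t\le\hat{\mathbf v}^t\le\mathbf v^t+\mathbf s/N$.

For any tree, the function $g=\phi_1^T$ is convex, vanishes at zero, and is nondecreasing in each $|v_i|$. Scaling the minimizer shows that $g(a\mathbf v)\le a^2g(\mathbf v)$ for $a\ge1$. These properties give

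$$g(\mathbf v+\mathbf e)\le\frac{g(\mathbf v)}{1-\varepsilon}+\frac{g(\mathbf e)}{\varepsilon},\qquad g(\mathbf s/N)\le g\Big(\sum_t\mathbf v^t/N\Big)\le\frac{F_T(V)}N.$$

Hence $F_T(V)\le F_T(\hat V)\le(1+3\varepsilon)F_T(V)$ for every $T$. From now on we work with $\hat V$ and its row sizes.

Next we make the rows in each part comparable. Put $\rho=\varepsilon/(Kk(1+C))$ and $H(s)=\min_x\{\frac12(x-s)^2+|x|\}$. Let $S$ be a part other than $S_0$, with largest size $s$. The leaf penalties give $c(S)\ge H(s)$. If $i\in S$ has $s_i<\rho s$, convexity of $H$ gives

$$c(\{i\})\le k(1+C)H(s_i)\le k(1+C)\rho\,c(S)=\varepsilon c(S)/K.$$

Deleting rows does not increase $c$. Splitting off all such rows as singletons therefore raises the cost by a factor at most $1+\varepsilon$. So we may require the smallest size in each $S_j$, $j\ge1$, to be at least $\rho$ times the largest.

The best such plan is found by dynamic programming. Enumerate the $O(p^K)$ choices of $S_0$. Then repeatedly take a largest remaining row and try every permitted part containing it, identifying equal rows.

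When the largest remaining size is $s$, all larger rows are gone and all rows of size less than $\rho s$ are untouched. By the rounding, at most $(2N+1)^k(3+\log_2(1/\rho))$ distinct rows have sizes in $[\rho s,s]$. A state is determined by $s$ and the multiplicities of these rows, so there are polynomially many states.

By Lemma 6, the resulting tree is within a factor $(1+3\varepsilon)(1+\varepsilon)^3$ of optimal. Costs are needed only to relative accuracy $\varepsilon$, so polynomially many bits suffice. Rescaling $\varepsilon$ completes the proof. □

## 5 Conclusion

We have studied the Moreau-Yosida regularization of the tree structured group Lasso with the tree as a variable. For one task, merging the smallest residuals gives the exact optimum, and the sorted chain gives the effective interval for $\lambda$. For every fixed number of tasks greater than one, the binary problem is strongly NP-hard and has a polynomial-time approximation scheme.

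Algorithm 1 supplies an exact proximal step for $l+\lambda\Phi$. Since $\Phi$ is nonconvex, this does not give global optimality for a general loss. We have not evaluated the learned trees empirically. Weights that depend on the group size, and the approximability of (8) when the number of tasks grows, remain open.
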